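\documentclass[11pt]{article}

\usepackage{amsfonts,amsthm,amssymb,amsmath}
\usepackage[top=1in,bottom=1in,left=1in,right=1in,a4paper]{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\fm}[1]{\bar{#1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Sharp Error Bound for Many-server Fluid Models\\ with Time-varying Poisson Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We bound the error of the fluid model of the first-come-first-served $M_t/GI/n+GI$ queue started empty. The expected number of customers entering service is within a relative error $\sqrt{2/(\pi n)}$ of its fluid value, and the abandonment fraction is within the same absolute error. This holds for every $n$, arrival rate function and horizon, every continuous service time distribution with finite mean, and every Lipschitz patience time distribution. The constant $\sqrt{2/\pi}$ is optimal, and for each $n$ the worst overestimate of throughput is given exactly by Erlang's loss formula. The proof couples the queue to an infinite-server Poisson model. For time-changed renewal arrivals with finite variance and cumulative rate $\Lambda$, we show that the error in expected throughput is $O((n+\Lambda(t))/\sqrt n)$.
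\end{abstract}

\emph{Key words: many-server queue, fluid model, time-varying, abandonment, error bound, Erlang loss formula}

\section{Introduction}

Since \cite{Whitt2006}, fluid models have become a standard tool for many-server queues with general service and patience times. They are most useful when the arrival rate varies over time, because exact analysis is then out of reach. \cite{LongZhang2018} show that the fluid models tracking elapsed times and residual times both reduce to one scalar convolution equation, so the approximation is easy to compute. It is less clear how far the computed value can be from the performance of a given queue. Studies that relate the queue to its approximations fall into two groups.

The first group proves limit theorems as the number of servers grows. Laws of large numbers are obtained in \cite{KangRamanan2010}, \cite{LiuWhitt2012a}, \cite{Zhang2013} and \cite{Zuniga2014}, and for the loss model in \cite{WangChakraborty2026}. \cite{LiuWhitt2014} prove a central limit theorem for exponential service times and alternating periods of overload and underload. In these theorems the distributions, the shape of the arrival rate and the horizon are fixed before the limit is taken. They give no error bound for a particular system.

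The second group estimates the error under Markovian or stationarity assumptions. \cite{MMR1998} give strong approximations for time-varying Markovian networks on finite horizons. \cite{BassambooRandhawa2010} study the accuracy of the fluid model for the stationary $M/M/n+GI$ queue, and show that the error stays bounded in overload. \cite{BravermanDai2017} bound the error of the diffusion approximation of the stationary $M/Ph/n+M$ queue. We are not aware of an error bound that covers time-varying arrivals together with general service and patience times.

This paper gives such a bound. We consider $n$ identical servers, an unlimited buffer and the first-come-first-served (FCFS) discipline, and the system starts empty. Service and patience times form two independent i.i.d.\ sequences, with distributions as in \cite{LongZhang2018}: the first is continuous with finite mean and the second is Lipschitz. We address two questions.
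\begin{enumerate}
\item Can the relative error of the fluid throughput be bounded in terms of $n$ alone, whatever the arrival rate, the distributions and the horizon?
\item If so, what is the worst case?
\end{enumerate}

Let arrivals be Poisson. Write $A(t)$ for the number of customers who enter service by time $t$, $\fm A(t)$ for its fluid value, and $N$ for a Poisson random variable with mean $n$. We prove that
\begin{equation}\label{eq:intro}
 \frac{\Prob(N\le n-1)}{\Prob(N\le n)}\,\fm A(t)\ \le\ \Ex A(t)\ \le\ \frac{\Prob(N\ge n-1)}{\Prob(N\ge n)}\,\fm A(t),\qquad t\ge0 .
\end{equation}
Both factors are within $\sqrt{2/(\pi n)}$ of one. The left factor is the best possible for every $n$. Thus no variation in demand and no choice of distributions makes the fluid throughput more optimistic than it is for the stationary Erlang loss system at critical load. The right factor can be replaced by one if the patience hazard rate is non-decreasing. In general, its excess over one can be reduced by at most a factor of four.

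The proof does not perturb the convolution equation, since a Gronwall estimate would make the constants depend on the data and the horizon. Instead, we offer service to each customer at the time prescribed by the fluid model. This gives an infinite-server Poisson model, similar to the delayed infinite-server model of \cite{LiuWhitt2012b}. We pad it with fictitious jobs until its load equals $n$ at all times, and then modify it in two ways. A lower system blocks jobs so as to keep at most $n$ in service. An upper system adds jobs so as to keep at least $n$ in service. Both have explicit distributions at all times, and the FCFS queue lies between them on every sample path.

The lower system has close relatives. Truncated Poisson laws underlie the modified offered-load approximation \citep{MasseyWhitt1994}, and Erlang's formula gives the guarantee of \cite{LeviRadovanovic2010} for stationary admission control. \cite{ANN2026} obtain the left factor in \eqref{eq:intro} for online selection, by starting a greedy rule from an imaginary state with a conditioned product law. They also report a companion paper that obtains this factor for reusable resources with nonhomogeneous Poisson arrivals. The lower half of our Proposition~\ref{pro:saturated} is a result of that kind, and we claim no priority for it. Sample-path comparisons in the style of Lemma~\ref{lem:lower} are classical; see \cite{Sonderman1979} and \cite{BE1991}. Our contribution is the upper system, the two-sided coupling with the uncontrolled queue with abandonment, and the resulting bounds on its fluid model.

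We introduce the models and state the main results in Section~\ref{sec:model}. The two systems are analyzed in Section~\ref{sec:saturated}, where the main results are proved. Section~\ref{sec:sharp} treats sharpness and the sign of the error. Section~\ref{sec:general} extends the throughput bound, with additional error terms, to non-Poisson arrivals.

\section{The Queue and Its Fluid Model}\label{sec:model}

We write $x^+$ for the positive part, $\wedge$ and $\vee$ for the minimum and maximum, and set $\inf\emptyset=\infty$. The service and patience time distributions on $(0,\infty)$ are $G$ and $F$, with $G^c=1-G$ and $F^c=1-F$. For a locally integrable arrival rate $\lambda\ge0$, let
\[
 \Lambda(t)=\int_0^t\lambda(s)\,ds,\qquad a(b)=\inf\{s\ge0:\Lambda(s)\ge b\}.
\]
Thus $a(b)$ is the arrival time of the fluid with label $b$. The function $a$ is left-continuous.

Customers arrive at times $0<a_1\le a_2\le\cdots$, and $E(t)$ counts the arrivals by time $t$. Until Section~\ref{sec:general}, $E$ is a Poisson process with mean function $\Lambda$. We realize it as $a_j=a(b_j)$, where $b_1<b_2<\cdots$ are the points of a unit-rate Poisson process on $(0,\Lambda(\infty))$. The \emph{deadline} $d_j$ of customer $j$ is $a_j$ plus its patience time. The customer abandons at $d_j$ unless its service has started before then. Arrivals, patience times and service times are independent. We assign the service times $\sigma_1,\sigma_2,\dots$ in the order in which services start, which does not change the law of the queue.

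Let $A(t)$ and $L(t)$ be the numbers of service starts and abandonments by time $t$. Let $Q(t)$ and $Z(t)$ be the numbers of customers waiting and in service. Since the system starts empty, $E=A+Q+L$. Fluid quantities carry a bar and are measured in customers, without division by $n$.

\begin{definition}[The fluid model]\label{def:fluid}
A fluid solution is a continuous non-decreasing function $\fm B$ with $0\le\fm B\le\Lambda$ such that
\begin{align}
 \fm A(t)&=\int_0^tF^c\big(s-a(\fm B(s))\big)\,d\fm B(s),\label{eq:Abar}\\
 \fm Q(t)&=\int_{\fm B(t)}^{\Lambda(t)}F^c(t-a(b))\,db,\qquad
 \fm Z(t)=\int_0^tG^c(t-s)\,d\fm A(s)\label{eq:QZbar}
\end{align}
satisfy the capacity and non-idling constraints
\begin{equation}\label{eq:nonidling}
 \fm Z(t)\le n,\qquad \fm Q(t)\,(n-\fm Z(t))=0,\qquad t\ge0 .
\end{equation}
The fluid abandonment and service completion processes are $\fm L=\Lambda-\fm A-\fm Q$ and $\fm S=\fm A-\fm Z$.
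\end{definition}

Here $\fm B(t)$ is the label of the fluid at the head of the line. This is Definition~2.1 of \cite{LongZhang2018} with an empty initial state, scaled by $n$, and written in terms of $\fm B(t)=\Lambda(t-\omega(t))$ instead of the head-of-line waiting time $\omega(t)$. The total content $\fm X=\fm Q+\fm Z$ solves their convolution equation
\[
 \fm X(t)=\int_0^tG^c(t-s)H_s\big((\fm X(s)-n)^+\big)\,ds+\int_0^t(\fm X(t-s)-n)^+\,dG(s),
\]
where $H_s(q)$ is $\lambda(s)$ minus the abandonment rate at time $s$ of an FCFS fluid queue with content $q$. We keep their assumption throughout.

\begin{assumption}\label{ass:GF}
$G$ is continuous and has a finite mean, and $F$ is Lipschitz continuous.
\end{assumption}

Under this assumption the convolution equation has a unique solution, which is continuous and yields a fluid solution with $\fm B$ non-decreasing \citep[Theorem~2.1, Proposition~3.1 and Lemma~A.4]{LongZhang2018}. Their $\omega(t)$ never exceeds the right endpoint of the support of $F$. A jump of $\fm B$ would therefore be a jump of $\fm Q$, so $\fm B$ is continuous. Except in Proposition~\ref{pro:ifr}, which uses the density of $F$, we need Assumption~\ref{ass:GF} only to know that the fluid solution exists.

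\subsection{Main Results}

\paragraph{The error bound.}
With $N$ Poisson with mean $n$, define
\[
 \beta_n^-=\Prob(N=n\mid N\le n),\qquad \beta_n^+=\Prob(N=n\mid N\ge n),\qquad \eps_n=\sqrt{\frac{2}{\pi n}} .
\]
The number $\beta_n^-$ is the Erlang loss probability for $n$ servers and offered load $n$. Since $n$ is a median of $N$ \citep{Choi1994}, both conditioning events have probability at least $1/2$. Stirling's formula and the central limit theorem then give
\begin{equation}\label{eq:beta}
 \beta_n^\pm\le2\,\Prob(N=n)\le\eps_n,\qquad \lim_{n\to\infty}\beta_n^\pm/\eps_n=1 .
\end{equation}

\begin{theorem}[Error bound]\label{thm:main}
Under Assumption~\ref{ass:GF}, the $M_t/GI/n+GI$ queue started empty satisfies, for all $n\ge1$ and $t\ge0$,
\begin{gather*}
 (1-\beta_n^-)\fm A(t)\le\Ex A(t)\le(1+\beta_n^+)\fm A(t),\\
 -\beta_n^+\fm A(t)\le\Ex L(t)-\fm L(t)\le\beta_n^-\fm A(t).
\end{gather*}
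In particular, $|\Ex A(t)-\fm A(t)|$ and $|\Ex L(t)-\fm L(t)|$ are at most $\eps_n\fm A(t)$.
\end{theorem}

The first line is \eqref{eq:intro}, because $\Prob(N=n-1)=\Prob(N=n)$. Since $\fm A\le\Lambda$, the abandonment fraction $\Ex L(t)/\Lambda(t)$ is within $\eps_n$ of its fluid value at every $t$. The bound therefore passes to long-run averages, whether or not the fluid model approaches an equilibrium or a periodic orbit. For exponential patience times with rate $\theta$, we have $\Ex L(t)=\theta\int_0^t\Ex Q(s)ds$ and $\fm L(t)=\theta\int_0^t\fm Q(s)ds$. In that case the error in the waiting time accumulated per arrival is at most $\eps_n/\theta$.

\paragraph{The reference system.}
Let $T(b)=\inf\{t:\fm B(t)\ge b\}$ be the time at which label $b$ reaches the head of the fluid queue, and put $T_j=T(b_j)$. Then $T_j\ge a_j$, the $T_j$ are non-decreasing, and $T_j\le t$ if and only if $b_j\le\fm B(t)$. We call customer $j$ \emph{scheduled} if $T_j<d_j$. In the \emph{reference system}, a scheduled customer enters service at $T_j$ regardless of capacity, and every other customer abandons at its deadline. Its counting processes are
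\begin{gather*}
 A^\circ(t)=\#\{j:T_j\le t,\ T_j<d_j\},\qquad L^\circ(t)=\#\{j:d_j\le t,\ d_j\le T_j\},\\
 Q^\circ(t)=\#\{j:a_j\le t<T_j\wedge d_j\},
\end{gather*}
and $E=A^\circ+Q^\circ+L^\circ$. A change of variable in \eqref{eq:Abar} gives $\fm A(t)=\int_0^{\fm B(t)}F^c(T(b)-a(b))\,db$. By the marking and mapping theorems \citep{LastPenrose2017}, $A^\circ$ and $L^\circ$ are Poisson processes with mean functions $\fm A$ and $\fm L$, and $Q^\circ(t)$ is Poisson with mean $\fm Q(t)$.

Almost surely, for all $t$,
\begin{equation}\label{eq:full}
 Q^\circ(t)>0\quad\text{implies}\quad\fm Z(t)=n .
\end{equation}
Indeed, a customer counted in $Q^\circ(t)$ has $\fm B(t)<b_j\le\Lambda(t)$ and $F^c(t-a(b_j))>0$. Since $a$ is left-continuous, the integrand of $\fm Q(t)$ is also positive just to the left of $b_j$. Hence $\fm Q(t)>0$ and \eqref{eq:nonidling} applies.

Theorem~\ref{thm:main} follows by taking expectations in the next result.

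\begin{theorem}[Coupling]\label{thm:coupling}
In the setting of Theorem~\ref{thm:main}, there are non-negative, non-decreasing processes $K^-$ and $K^+$ on an enlarged probability space, with
\[
 \Ex K^-(t)=\beta_n^-\fm A(t),\qquad \Ex K^+(t)=\beta_n^+\fm A(t),
\]
such that almost surely, for all $t\ge0$,
\begin{equation}\label{eq:sandwich}
 -K^-(t)\le A(t)-A^\circ(t)\le K^+(t),\qquad -K^+(t)\le L(t)-L^\circ(t)\le K^-(t).
\end{equation}
Moreover, the sets of customers waiting at time $t$ in the queue and in the reference system differ by at most $K^-(t)+K^+(t)$ elements.
\end{theorem}

\paragraph{Elapsed and residual times.}
The coupling controls both measure-valued descriptions of the state. For $x\ge0$ and $y\in[0,\infty]$, let $Q(t,x,y)$ count the waiting customers with residual patience time above $x$ and elapsed waiting time at most $y$. Let $Z(t,x,y)$ count the customers in service with residual service time above $x$ and elapsed service time at most $y$. Their fluid values are
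\begin{align*}
 \fm Q(t,x,y)&=\int_{\fm B(t)}^{\Lambda(t)}\ind\{t-a(b)\le y\}F^c(t+x-a(b))\,db,\\
 \fm Z(t,x,y)&=\int_{(t-y)^+}^tG^c(t+x-s)\,d\fm A(s).
\end{align*}

\begin{corollary}\label{cor:state}
In the setting of Theorem~\ref{thm:main}, for all $t$, $x$ and $y$,
\begin{align*}
 \Ex\sup_{s\le t}|A(s)-\fm A(s)|&\le2\eps_n\fm A(t)+2\sqrt{\fm A(t)},\\
 \Ex\sup_{s\le t}|L(s)-\fm L(s)|&\le2\eps_n\fm A(t)+2\sqrt{\fm L(t)},\\
 \Ex|Q(t,x,y)-\fm Q(t,x,y)|&\le2\eps_n\fm A(t)+\sqrt{\fm Q(t)},\\
 \Ex|Z(t,x,y)-\fm Z(t,x,y)|&\le2\eps_n\fm A(t)+2\sqrt n .
\end{align*}
\end{corollary}

When $\lambda$ is proportional to $n$ and $t$ is fixed, every right-hand side is an explicit multiple of $\sqrt n$. The bounds on $Q$ and $Z$ grow with $\fm A(t)$, so we do not claim that the state at a single time is approximated uniformly in $t$.

\section{The Two Saturated Systems}\label{sec:saturated}

This section proves Theorem~\ref{thm:coupling} and Corollary~\ref{cor:state}. The main step is Proposition~\ref{pro:saturated}, which identifies the laws of the lower and upper systems. The deterministic comparison results, Lemmas~\ref{lem:lower} and~\ref{lem:upper}, are in the appendix.

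\paragraph{Padding the load.}
We define a space $\X$ of \emph{jobs} with a measure $\nu$. Each job $z$ has a start time $s(z)$ and an end time $e(z)\in(s(z),\infty]$. Jobs are of two types.
\begin{itemize}
\item A \emph{real job} is a pair $z=(u,\sigma)\in(0,\infty)^2$, with $s(z)=u$ and $e(z)=u+\sigma$. On real jobs, $\nu$ is $d\fm A(u)\,dG(\sigma)$.
\item A \emph{filler job} is a number $z>0$ such that $s(z)<e(z)$, where
\[
 s(z)=\inf\{t\ge0:n+\fm S(t)\ge z\},\qquad e(z)=\inf\{t\ge0:\fm A(t)\ge z\}.
\]
On filler jobs, $\nu$ is Lebesgue measure.
\end{itemize}
Both $\fm A$ and $\fm S(t)=\int_0^t\fm A(t-x)\,dG(x)$ are continuous and non-decreasing. Let $\X_t=\{z:s(z)\le t<e(z)\}$. The real jobs in $\X_t$ have mass $\fm Z(t)$. The filler jobs in $\X_t$ form the interval $(\fm A(t),n+\fm S(t)]$, whose length is $n-\fm Z(t)$. Hence
\begin{equation}\label{eq:load}
 \nu(\X_t)=n\ \text{ for all }t,\qquad\text{and $\X_t$ contains no filler job if $\fm Z(t)=n$.}
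\end{equation}

The function $r(t)=\nu\{0<s\le t\}$ is finite and continuous, since its increments are bounded by those of $\fm A+\fm S$. As $\nu(\X_t)=n+r(t)-\nu\{e\le t\}$, we obtain the balance equation
\begin{equation}\label{eq:balance}
 \nu\{e\le t\}=\nu\{0<s\le t\}=r(t).
\end{equation}
Disintegrate $\nu$ on $\{s>0\}$ as $\int\kappa(u,\cdot)\,dr(u)$. We choose $\kappa(u,\cdot)$ to be a probability measure on $\{s=u\}$ for every $u>0$, under which the duration of a real job has distribution $G$. On the exceptional null set of times $u$, we can simply let it produce a real job.

\paragraph{The lower and upper systems.}
Take a Poisson process on $\X_t$ with intensity $\nu$. Let $\pi_t^-$ be its law conditioned on having at most $n$ points, and $\pi_t^+$ its law conditioned on having at least $n$ points.

In both systems, jobs arrive according to a Poisson process on $\{s>0\}$ with intensity $\nu$, independent of the initial state. A job $z$ arrives at $s(z)$ and, if admitted, leaves at $e(z)$. The state is the set of jobs present.
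\begin{itemize}
\item The \emph{lower system} starts from $\pi_0^-$. It blocks an arriving job if $n$ jobs are present, and admits it otherwise.
\item The \emph{upper system} starts from $\pi_0^+$ and admits every arriving job. If a departure at time $u$ would leave $n-1$ jobs, the system at once starts an \emph{extra job} drawn independently from $\kappa(u,\cdot)$.
\end{itemize}
Both are time-inhomogeneous Markov processes. If two arrivals or departures coincide, or if infinitely many occur in finite time, we send the process to an absorbing cemetery state. The next proposition shows in particular that this has probability zero. Let $A^-(t)$ and $A^+(t)$ be the numbers of real jobs started by time $t$ in the two systems, including real extra jobs.

\begin{proposition}\label{pro:saturated}
For every $t\ge0$, the states of the lower and upper systems have laws $\pi_t^-$ and $\pi_t^+$. Moreover,
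\begin{equation}\label{eq:means}
 \Ex A^-(t)=(1-\beta_n^-)\fm A(t),\qquad \Ex A^+(t)=(1+\beta_n^+)\fm A(t).
\end{equation}
\end{proposition}

\begin{proof}
We first estimate one short time step and then sum over a partition. Let $I=\{0,\dots,n\}$ for the lower system and $I=\{n,n+1,\dots\}$ for the upper system. Put $p_I=\Prob(N\in I)\ge1/2$ and drop the superscript from $\pi_t^\pm$. All implied constants below are absolute.

Fix $0\le t_0<t_1$. Define the sets of continuing, departing, new and short jobs by
\[
 \mathcal C=\X_{t_0}\cap\X_{t_1},\quad \mathcal D=\X_{t_0}\setminus\X_{t_1},\quad
 \mathcal N=\X_{t_1}\setminus\X_{t_0},\quad \mathcal S=\{t_0<s<e\le t_1\}.
\]
By \eqref{eq:load}, $\mathcal D$ and $\mathcal N$ have the same mass $h$. With $\eta=\nu(\mathcal S)$, we have $h+\eta=r(t_1)-r(t_0)$. Let $\xi$ be a Poisson process on $\mathcal C$ with intensity $\nu$, and let $|\xi|$ be its number of points. For a measurable function $\phi$ of the state with $|\phi|\le1$, put
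\[
 \Phi(\xi)=\int_{\mathcal N}\phi(\xi\cup\{z\})\,\nu(dz).
\]
Splitting according to the number of points in $\mathcal N$ gives
\begin{equation}\label{eq:target}
 p_I\,\pi_{t_1}(\phi)=\Ex\Big[(1-h)\ind_I(|\xi|)\phi(\xi)+\ind_I(|\xi|+1)\Phi(\xi)\Big]+O(h^2).
\end{equation}

Now start the system from $\pi_{t_0}$ at time $t_0$, and let $P$ be its transition kernel to time $t_1$. The initial jobs and the arrivals in $(t_0,t_1]$ form a Poisson process on $\mathcal C\cup\mathcal D\cup\mathcal N\cup\mathcal S$, conditioned on the number of points in $\mathcal C\cup\mathcal D$ lying in $I$. Outside an event of probability $O(h^2+\eta)$, there is no point in $\mathcal S$ and at most one in $\mathcal D\cup\mathcal N$. Therefore
\begin{equation}\label{eq:step}
\begin{split}
 p_I\,(\pi_{t_0}P)(\phi)=\Ex\Big[&(1-2h)\ind_I(|\xi|)\phi(\xi)+\ind_I(|\xi|)\Phi_{\mathcal N}(\xi)\\
 &+\ind_I(|\xi|+1)\Phi_{\mathcal D}(\xi)\Big]+O(h^2+\eta).
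\end{split}
\end{equation}
Here $\Phi_{\mathcal N}(\xi)$ is the integral over $z\in\mathcal N$, with respect to $\nu$, of the expected value of $\phi$ at time $t_1$ when $z$ is the only point outside $\xi$. The term $\Phi_{\mathcal D}(\xi)$ is the same integral over $\mathcal D$. We evaluate these terms for each system.

\medskip\noindent
\textbf{Case 1}: The lower system. If $|\xi|<n$, then $\Phi_{\mathcal N}=\Phi$ and $\Phi_{\mathcal D}=h\phi$, so the bracket in \eqref{eq:step} is $(1-h)\phi+\Phi$. If $|\xi|=n$, an arrival is blocked. Then $\Phi_{\mathcal N}=h\phi$, the last term vanishes, and the bracket is $(1-h)\phi$. If $|\xi|>n$, the bracket is zero. In each situation it equals the bracket in \eqref{eq:target}.

\medskip\noindent
\textbf{Case 2}: The upper system. If $|\xi|\ge n$, then again $\Phi_{\mathcal N}=\Phi$ and $\Phi_{\mathcal D}=h\phi$, and the two brackets agree. If $|\xi|<n-1$, both are zero. If $|\xi|=n-1$, the bracket is $\Phi_{\mathcal D}$ in \eqref{eq:step} and $\Phi$ in \eqref{eq:target}. In this situation the departing job $z\in\mathcal D$ is replaced by an extra job drawn from $\kappa(e(z),\cdot)$. By \eqref{eq:balance},
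\[
 \int_{\mathcal D\cup\mathcal S}\kappa(e(z),\cdot)\,\nu(dz)=\int_{t_0}^{t_1}\kappa(u,\cdot)\,dr(u)=\nu|_{\mathcal N\cup\mathcal S}.
\]
Hence $\int_{\mathcal D}\kappa(e(z),\cdot)\,\nu(dz)$ differs from $\nu|_{\mathcal N}$ by at most $2\eta$ in total variation norm. An extra job in $\mathcal N$ is still present at $t_1$. It follows that $\Phi_{\mathcal D}=\Phi+O(\eta)$.

\medskip
In both cases $\|\pi_{t_0}P-\pi_{t_1}\|=O(h^2+\eta)$ in total variation. Split $(0,t]$ into $2^m$ intervals of equal length, with parameters $h_i$ and $\eta_i$. Markov kernels do not increase the total variation norm. So the distance between $\pi_t$ and the law of the state at time $t$ is at most a constant times
\[
 \sum_i(h_i^2+\eta_i)\le r(t)\max_ih_i+\nu\{0<s\le t,\ e-s\le2^{-m}t\}.
\]
This tends to zero as $m\to\infty$, because $r$ is finite and continuous and $e>s$ for every job. The first assertion follows.

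Given their number, the points under $\pi_t$ are i.i.d.\ with law $\nu/n$ on $\X_t$. The mean measure of $\pi_t$ is thus $\gamma\,\nu|_{\X_t}$, where
\[
 \gamma=\frac{\Ex[N\mid N\in I]}{n}=\frac{\Prob(N+1\in I)}{\Prob(N\in I)} .
\]
This equals $1-\beta_n^-$ for the lower system and $1+\beta_n^+$ for the upper system. Now count the real jobs that the system starts in $(0,t]$ and that are still present at the right end of the partition interval in which they start. The mean of this count is $\gamma$ times the $\nu$-mass of the set of such jobs. As $m\to\infty$, the count increases to $A^\pm(t)$ and the mass increases to $\fm A(t)$. Monotone convergence gives \eqref{eq:means}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:coupling}]
We build both systems from the data of the queue. Real jobs arrive at the times $T_j$ of the scheduled customers. These times form the Poisson process $A^\circ$, whose mean function $\fm A$ is continuous. In each system, the $k$th real job to start receives the duration $\sigma_k$. The initial states, the filler arrivals and the types of the extra jobs use independent randomness. The start of the $k$th real job is determined without looking at $\sigma_k,\sigma_{k+1},\dots$, so each system has the law described above.

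Let $K^-=A^\circ-A^-$ count the real jobs blocked in the lower system, and let $K^+=A^+-A^\circ$ count the real extra jobs in the upper system. Both are non-decreasing, and \eqref{eq:means} gives their means. As in the appendix, $J_k$ denotes the $k$th customer to enter service in the queue, with $J_0=0$.

\medskip\noindent
\textbf{Lower bounds.} Let $I_1<I_2<\cdots$ be the scheduled customers whose jobs the lower system admits, and put $I_0=0$. When such a job is admitted, fewer than $n$ earlier real jobs are present. So Lemma~\ref{lem:lower} applies with $u_k=T_{I_k}$. It gives $A(t)\ge A^-(t)$, and $J_k\le I_k$ for $k=A^-(t)$.

A customer $j$ counted in $Q^\circ(t)$ has $T_j>t$, and so $j>I_k\ge J_k$. In the queue, this customer has arrived by time $t$, has not abandoned, and is not among the first $k$ served. Since $A(t)+Q(t)$ counts the customers who have arrived and not abandoned,
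\begin{equation}\label{eq:Vlower}
 A(t)+Q(t)\ge A^-(t)+Q^\circ(t).
\end{equation}

\noindent
\textbf{Upper bounds.} Let $u_1<u_2<\cdots$ be the start times of the real jobs in the upper system. If $Q^\circ(t)>0$, then by \eqref{eq:full} and \eqref{eq:load} no filler job is present at time $t$, so at least $n$ real jobs are. Thus Lemma~\ref{lem:upper} applies. It gives $A(t)\le A^+(t)$. It also shows, for $k=A(t)$, that every scheduled customer among the first $k$ real starts has index at most $J_k$.

A customer $j$ waiting in the queue at time $t$ has $j>J_k$ and $d_j>t$. If $T_j>t$, it is counted in $Q^\circ(t)$. Otherwise it is scheduled, and its job is one of the real starts numbered $k+1,\dots,A^+(t)$. Hence
\begin{equation}\label{eq:Vupper}
 A(t)+Q(t)\le A^+(t)+Q^\circ(t).
\end{equation}

We have shown that $A^-\le A\le A^+$, which is the first part of \eqref{eq:sandwich}. The second part follows from \eqref{eq:Vlower}, \eqref{eq:Vupper} and $A+Q+L=A^\circ+Q^\circ+L^\circ$. The same identity gives $|Q-Q^\circ|\le K^-+K^+$. Finally, list the customers with $a_j\le t<d_j$ in order. In each of the two models, the waiting customers form a final segment of this list. One set therefore contains the other, and they differ by $|Q(t)-Q^\circ(t)|$ elements.
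\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:state}]
Put $K=K^-(t)+K^+(t)$, so that $\Ex K\le2\eps_n\fm A(t)$. The first two bounds follow from \eqref{eq:sandwich} and Doob's inequality for $A^\circ-\fm A$ and $L^\circ-\fm L$. Next, $Q(t,x,y)$ is within $K$ of the corresponding count in the reference system. That count is Poisson with mean $\fm Q(t,x,y)\le\fm Q(t)$, which gives the third bound.

For the last bound, let $\psi(s)=\ind\{t-y\le s\le t\}G^c(t+x-s)$ and write
\[
 Z(t,x,y)-\fm Z(t,x,y)=\Big(Z(t,x,y)-\int\psi\,dA\Big)+\int\psi\,d(A-A^\circ)+\int\psi\,d(A^\circ-\fm A).
\]
The $k$th start time depends on the service times only through $\sigma_1,\dots,\sigma_{k-1}$. So the first term is a sum of martingale differences, with variance at most $\Ex\int\psi\,dA=\Ex Z(t,x,y)\le n$. The third term is centered, with variance $\int\psi^2d\fm A\le\fm Z(t)\le n$. For the second term, write $\psi=\int_0^1\ind\{\psi>c\}\,dc$. Each set $\{\psi>c\}$ is an interval, because $\psi$ is non-decreasing on $[0,t]$. By \eqref{eq:sandwich}, the increment of $A-A^\circ$ over any subinterval of $[0,t]$ is at most $K$ in absolute value. The second term is therefore bounded by $K$.
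\end{proof}

\section{Sharpness and the Sign of the Error}\label{sec:sharp}

We now answer the second question of the introduction. In the next proposition, the infimum and supremum run over all arrival rates, all $F$ and $G$ satisfying Assumption~\ref{ass:GF}, and all $t$ with $\fm A(t)>0$.

\begin{proposition}[Worst cases]\label{pro:sharp}
For every $n\ge1$,
\[
 \inf\frac{\Ex A(t)}{\fm A(t)}=1-\beta_n^-,\qquad
 1+\frac{\beta_n^+}{4}\le\sup\frac{\Ex A(t)}{\fm A(t)}\le1+\beta_n^+ .
\]
Hence, by \eqref{eq:beta}, the constant $\sqrt{2/\pi}$ in the bound $|\Ex A(t)-\fm A(t)|\le\eps_n\fm A(t)$ cannot be reduced.
\end{proposition}

\begin{proof}
In view of Theorem~\ref{thm:main}, two examples suffice.

\medskip\noindent
\textbf{Example 1.} Let $\lambda\equiv n$, and let service and patience times be exponential with rates $1$ and $\theta$. The fluid solution is $\fm B(t)=\fm A(t)=nt$, with $\fm Z(t)=n(1-e^{-t})$. The number of customers in the system is a birth-and-death process. Its stationary probabilities $p_k$ are proportional to $n^k/k!$ for $k\le n$, and satisfy $p_{n+j}\le p_n(n/\theta)^j$. Since $\Ex A(t)=\Ex Z(t)+\int_0^t\Ex Z(s)ds$,
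\[
 \lim_{\theta\to\infty}\lim_{t\to\infty}\frac{\Ex A(t)}{nt}=\frac{\Ex[N\mid N\le n]}{n}=1-\beta_n^- .
\]

\noindent
\textbf{Example 2.} Let $0<p<1/9$, and let service times be uniform on $[5,6]$. With probability $1-p$, a patience time is uniform on $[0,1]$. With probability $p$, it is uniform on $[1/p,1/p+1]$, and we then call the customer patient. Arrivals come in two waves, at rate $n/p$ on $[0,1]$ and at rate $p^{-1/2}$ on $[7,8]$.

In the fluid model, the servers fill up at time $p$ and no service ends before time $5$. From time $2$ on, the rest of the first wave has mass at most $p(n/p-n)<n$. The fluid that entered service first has left by time $7$. So $\fm Z(7)<n$ and $\fm Q(7)=0$, and hence $\fm Q(9)\le p\cdot p^{-1/2}$. Services last at least $5$, so $\fm A(9)\le n+\fm A(4)\le2n$. Thus $\fm A(\infty)\le2n+\sqrt p$.

Now consider the queue as $p\to0$. With probability tending to one, the first wave has at least $n$ customers, and the first $n$ start on arrival. The number $N_p$ of patient customers in the rest of this wave converges in law to $N$. With probability tending to one, all of them are served. If $N_p<n$, then $n-N_p$ servers are idle at time $7$, and the second wave fills them with probability tending to one. By Fatou's lemma,
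\[
 \liminf_{p\to0}\Ex A(\infty)\ge n+\Ex[N\vee n]=2n+n\,\Prob(N=n).
\]
The supremum is therefore at least $1+\Prob(N=n)/2$, which is at least $1+\beta_n^+/4$ by \eqref{eq:beta}.
\end{proof}

We do not know the exact value of the supremum. Example~2 shows that the queue can outperform its fluid model, so the upper bound in Theorem~\ref{thm:main} cannot come from viewing the fluid model as a relaxation. This effect requires a patience hazard rate that decreases somewhere.

\begin{proposition}[Increasing hazard rate]\label{pro:ifr}
In the setting of Theorem~\ref{thm:main}, suppose that $F$ has a density $f$ whose hazard rate $h_F=f/F^c$ is non-decreasing on $\{F^c>0\}$. Then
\[
 (1-\beta_n^-)\fm A(t)\le\Ex A(t)\le\fm A(t),\qquad t\ge0 .
\]
\end{proposition}

\begin{proof}
Put $\delta=\Ex A-\fm A$ and $g=\fm L-\Ex L$, so that $g-\delta=\Ex Q-\fm Q$. We must show that $\delta\le0$. Each start time is an arrival time plus a finite sum of service times. There are countably many such sums and none has an atom, so $\delta$ is continuous.

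We first compare abandonment rates. Let $p(u,s)$ be the probability that an infinitely patient customer arriving at time $u$ would still be waiting at time $s$. The Mecke formula \citep{LastPenrose2017} gives
\[
 \Ex Q(s)=\int_0^sp(u,s)F^c(s-u)\lambda(u)\,du,\qquad
 \Ex L(t)=\int_0^t\!\!\int_0^sp(u,s)f(s-u)\lambda(u)\,du\,ds .
\]
Applied to the reference system, the same formulas give $\fm Q$ and $\fm L$, with $\fm p(u,s)=\ind\{\Lambda(u)>\fm B(s)\}$ in place of $p$. For fixed $s$ there is a $w\ge0$ such that $\fm p=1$ for $s-u<w$ and $\fm p=0$ for $s-u>w$. Suppose that $\Ex Q(s)\ge\fm Q(s)$. If $F^c(w)>0$, monotonicity of $h_F$ yields
\[
 \int_0^s(p-\fm p)f(s-u)\lambda(u)\,du\ge h_F(w)\big(\Ex Q(s)-\fm Q(s)\big)\ge0 .
\]
If $F^c(w)=0$, then $p\le\fm p$ wherever $F^c(s-u)>0$. The inequality $\Ex Q(s)\ge\fm Q(s)$ forces equality there $\lambda(u)du$-almost everywhere, and the integral is zero. Thus $g$ is absolutely continuous and
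\begin{equation}\label{eq:g}
 g'\le0\quad\text{almost everywhere on }\{g\ge\delta\}.
\end{equation}

Suppose that $\delta$ takes a value $c>0$, and let $t$ be the first time it does so.

\medskip\noindent
\textbf{Case 1}: $\fm Z(t)=n$. Since $\Ex Z(t)=\Ex A(t)-\int_0^t\Ex A(t-x)\,dG(x)$,
\[
 0\ge\Ex Z(t)-\fm Z(t)=c-\int_0^t\delta(t-x)\,dG(x).
\]
The right-hand side is positive, because $\delta<c$ on $[0,t)$ and $G(0)=0$. This is a contradiction.

\medskip\noindent
\textbf{Case 2}: $\fm Z(t)<n$. Then $\fm Q=0$, and hence $g\ge\delta$, on some interval $[t',t]$ with $t'<t$. By \eqref{eq:g}, $g(t')\ge g(t)\ge c$. On the other hand, let $c'=\max_{[0,t']}\delta$, so that $0\le c'<c$. We have $g(0)=0$, and by \eqref{eq:g}, $g$ cannot increase on $[0,t']$ while it exceeds $c'$. So $g(t')\le c'$, again a contradiction.
\end{proof}

\section{General Arrival Processes}\label{sec:general}

We now let $E$ be any non-explosive counting process with $E(0)=0$, independent of the service and patience times. The system still starts empty, and the fluid model is still driven by $\Lambda$. A bound must now reflect how closely $E$ follows $\Lambda$. We measure this by the truncated variation \citep{Lochowski2008}
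\[
 V_\delta(y;t)=\sup\sum_i\big(|y(t_i)-y(t_{i-1})|-\delta\big)^+,
\]
where the supremum is over all partitions of $[0,t]$. Two properties are immediate. First, $V_{2\delta}(y_1-y_2;t)\le V_\delta(y_1;t)+V_\delta(y_2;t)$. Second, $V_\delta(y;t)$ is at most the total variation of any function that stays within $\delta/2$ of $y$ on $[0,t]$.

\begin{theorem}[General arrivals]\label{thm:general}
Under Assumption~\ref{ass:GF}, for every integer $1\le\Delta\le n/2$ and every $t\ge0$,
\begin{equation}\label{eq:general}
 |\Ex A(t)-\fm A(t)|\le\Big(\frac{\Delta}{n}+\frac1{\sqrt n}\Big)\fm A(t)+\Delta+\frac{4\Lambda(t)}{\Delta}+\Ex V_{\Delta/2}(E-\Lambda;t).
\end{equation}
In particular, let $E(t)=R(\Lambda(t))$, where $R$ is a renewal counting process whose interarrival times are positive with mean $1$ and variance $c^2<\infty$. Then, for $n\ge25$,
\begin{equation}\label{eq:renewal}
 |\Ex A(t)-\fm A(t)|\le(6+3c^2)\,\frac{\Lambda(t)+n+c^2}{\sqrt n}.
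\end{equation}
\end{theorem}

\begin{proof}
Write $m(k,E)$ for the expected number of service starts by time $t$ with $k$ servers and arrival process $E$. Let $\Pi_\rho$ be a Poisson process with mean function $\rho\Lambda$, independent of $E$. Almost surely $\Pi_1$ and $E$ have no common jump. We condition on the two processes and apply Lemma~\ref{lem:perturb} in both directions. This gives
\begin{equation}\label{eq:two}
 m(n-\Delta,\Pi_1)-\Delta-v\le m(n,E)\le m(n+\Delta,\Pi_1)+\Delta+v,
\end{equation}
where $v=\Ex V_\Delta(E-\Pi_1;t)$. By Lemma~\ref{lem:mart}, applied to the martingale $\Pi_1-\Lambda$ stopped at $t$,
\[
 v\le\Ex V_{\Delta/2}(E-\Lambda;t)+4\Lambda(t)/\Delta .
\]

Let $\rho_\pm=1\pm\Delta/n$. By Definition~\ref{def:fluid}, $\rho_\pm\fm B$ is a fluid solution for $n\pm\Delta$ servers and input $\rho_\pm\Lambda$, with throughput $\rho_\pm\fm A$. By Lemma~\ref{lem:lower}, adding customers cannot reduce the number of service starts. Theorem~\ref{thm:main} therefore gives
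\begin{align*}
 m(n-\Delta,\Pi_1)&\ge m(n-\Delta,\Pi_{\rho_-})\ge(1-\eps_{n-\Delta})\rho_-\fm A(t),\\
 m(n+\Delta,\Pi_1)&\le m(n+\Delta,\Pi_{\rho_+})\le(1+\eps_{n+\Delta})\rho_+\fm A(t).
\end{align*}
Since $\rho_\pm\le3/2$, we have $\rho_\pm\eps_{n\pm\Delta}=\sqrt{2\rho_\pm/(\pi n)}\le1/\sqrt n$. Together with \eqref{eq:two}, this proves \eqref{eq:general}.

For \eqref{eq:renewal}, let $0=x_0<x_1<\cdots$ be the renewal epochs of $R$, and consider the stopping time $\ell=R(\Lambda(t))+1$. The mean overshoot of a renewal process is at most the ratio of the second and first moments of an interarrival time \citep{Lorden1970}. With Wald's identities, this gives $\Ex\ell\le\Lambda(t)+1+c^2$, and shows that the martingale $M_j=(j\wedge\ell)-x_{j\wedge\ell}$ has second moments at most $c^2\Ex\ell$.

For $\delta>0$, let $\hat M$ be the approximation of $M$ from Lemma~\ref{lem:mart}. On $[0,x_\ell]$, the function $R(x)-x+1/2$ is within $1/2$ of the linear interpolation of the points $(x_j,M_j)$. It is thus within $(\delta+1)/2$ of the linear interpolation of the points $(x_j,\hat M_j)$. Hence
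\[
 \Ex V_{\delta+1}(E-\Lambda;t)\le\frac{2c^2(\Lambda(t)+1+c^2)}{\delta}.
\]
Take $\Delta=\lceil2\sqrt n\,\rceil$ and $\delta=\Delta/2-1$. For $n\ge25$ we have $\Delta\le2.2\sqrt n\le n/2$ and $\delta\ge0.8\sqrt n$. Since $\fm A\le\Lambda$, the right-hand side of \eqref{eq:general} is at most
\[
 \frac{(5.2+2.5c^2)\Lambda(t)+2.2n+2.5c^2(1+c^2)}{\sqrt n},
\]
which implies \eqref{eq:renewal}.
\end{proof}

\appendix
\section{Auxiliary Lemmas}

Fix arrival times $a_j$, deadlines $d_j>a_j$ and service times $\sigma_k$. Let $\tau_k$ be the time of the $k$th service start in the FCFS queue with $n$ servers, and let $J_k$ be the customer who starts then. With $J_0=0$,
\begin{equation}\label{eq:recursion}
\begin{gathered}
 \zeta_k=\min\big\{t\ge0:\#\{i<k:\tau_i+\sigma_i>t\}<n\big\},\\
 J_k=\min\{j>J_{k-1}:d_j>\zeta_k\},\qquad \tau_k=\zeta_k\vee a_{J_k}.
\end{gathered}
\end{equation}
Here $\zeta_k$ is the time at which a server becomes available for the $k$th service. If there is no such customer $j$, then $\tau_k=\infty$. The sequences in the lemmas below may be finite.

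\begin{lemma}\label{lem:lower}
Suppose that customers $I_1<I_2<\cdots$ and times $u_1\le u_2\le\cdots$ satisfy, for every $k$,
\[
 a_{I_k}\le u_k<d_{I_k},\qquad \#\{i<k:u_i+\sigma_i>u_k\}<n .
\]
Then $\tau_k\le u_k$ and $J_k\le I_k$ for every $k$. In particular, adding customers to the queue does not delay any $\tau_k$.
\end{lemma}

\begin{proof}
Put $I_0=0$ and use induction. Since $\tau_i\le u_i$ for $i<k$, the second condition gives $\zeta_k\le u_k<d_{I_k}$. Also $I_k>I_{k-1}\ge J_{k-1}$. By \eqref{eq:recursion}, $J_k\le I_k$ and $\tau_k\le u_k\vee a_{I_k}=u_k$. For the last assertion, take $(I_k,u_k)$ from the queue with fewer customers.
\end{proof}

\begin{lemma}\label{lem:upper}
Let $T_j\ge a_j$ be non-decreasing, and call $j$ scheduled if $T_j<d_j$. Let $u_1<u_2<\cdots$ be start times that include the times $T_j$ of all scheduled customers, these times being distinct. Suppose that
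\[
 \#\{i:u_i\le t<u_i+\sigma_i\}\ge n\quad\text{whenever }a_j\le t<T_j\wedge d_j\text{ for some }j .
\]
Let $I_k$ be the last scheduled customer among the first $k$ starts, with $I_k=0$ if there is none. If $\tau_k<\infty$, then $u_k$ exists, $u_k\le\tau_k$ and $I_k\le J_k$.
\end{lemma}

\begin{proof}
Assume the claim for all indices below $k$. Put $t=\tau_k$ and $j=J_k$. Then $a_j\le t<d_j$ and $j>J_{k-1}\ge I_{k-1}$.

\medskip\noindent
\textbf{Case 1}: $T_j\le t$. Then $j$ is scheduled. Since $j>I_{k-1}$, its start is number $l$ for some $l\ge k$. Hence $u_k\le u_l=T_j\le t$ and $I_k\le I_l=j$.

\medskip\noindent
\textbf{Case 2}: $T_j>t$. By hypothesis, at least $n$ indices $i$ satisfy $u_i\le t<u_i+\sigma_i$. Suppose that all of them are below $k$. Then each satisfies $\tau_i+\sigma_i\ge u_i+\sigma_i>t$, which contradicts $t\ge\zeta_k$. So one of them is at least $k$, and $u_k\le t<T_j$. Since the $T_j$ are non-decreasing, $I_k<j$.
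\end{proof}

\begin{lemma}\label{lem:perturb}
Let $E$ and $E'$ be deterministic arrival counting functions that vanish at $0$ and have no common jump. Let $n,\Delta\ge1$ be integers. With $m$ as in the proof of Theorem~\ref{thm:general},
\[
 m(n+\Delta,E)\ge m(n,E')-\Delta-V_\Delta(E'-E;t).
\]
\end{lemma}

\begin{proof}
We pair the customers by means of a buffer that holds at most $\Delta$ tokens and is initially empty. Each customer of $E'$ brings a token, which is lost if the buffer is full. Each customer of $E$ removes the oldest token, if there is one, and becomes the \emph{partner} of its owner. The pairing preserves the order of arrival.

Let $U$ be the number of tokens lost by time $t$. Consider a maximal period during which the buffer is non-empty and in which a token is lost by time $t$. Let $t_0$ be a time just before this period, and let $t_1\le t$ be the time of the last such loss. During $(t_0,t_1]$ the buffer content goes from $0$ to $\Delta$, and every customer of $E$ removes a token. The number lost is thus $(E'-E)(t_1)-(E'-E)(t_0)-\Delta$. These intervals are disjoint, so $U\le V_\Delta(E'-E;t)$.

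Give each partner the patience time of the token's owner, and give the other customers of $E$ independent patience times. Run the queue with input $E'$ and $n$ servers. In it, customers whose tokens were not lost receive i.i.d.\ service times $\sigma_1',\sigma_2',\dots$ in the order in which they start. The other customers use an independent sequence. Let $\tau_1'\le\tau_2'\le\cdots$ be the start times of the customers of the first kind.

Fix $k$ with $\tau'_{k+\Delta}<\infty$. The token of the customer starting at $\tau'_{k+\Delta}$ entered the buffer by that time. At least $\Delta$ tokens, including this one, had then entered after the token of the customer starting at $\tau'_k$. So the latter token had already been removed, by a partner $I_k$ with $a_{I_k}\le\tau'_{k+\Delta}$. Put
\[
 u_k=\tau_k'\vee a_{I_k}\in[\tau'_k,\tau'_{k+\Delta}],\qquad \sigma_k=\sigma'_{k+\Delta}.
\]
The partner arrives after the owner and has the same positive patience time, so $a_{I_k}\le u_k<d_{I_k}$. If $i+\Delta<k$ and $u_i+\sigma_i>u_k$, then $\tau'_{i+\Delta}+\sigma'_{i+\Delta}>\tau_k'$. This holds for at most $n-1$ indices $i$, since the queue with input $E'$ has $n$ servers. There are at most $\Delta$ other indices $i<k$.

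The sequence $(\sigma'_{k+\Delta})_{k\ge1}$ is i.i.d.\ and independent of the patience times, so we may use it to run the queue with input $E$ and $n+\Delta$ servers. By Lemma~\ref{lem:lower}, the $k$th service in that queue starts by time $\tau'_{k+\Delta}$. By time $t$, it has therefore started at most $\Delta+U$ fewer services than the queue with input $E'$. Taking expectations completes the proof.
\end{proof}

\begin{lemma}\label{lem:mart}
Let $M$ be a martingale, in discrete time or with c\`adl\`ag paths, such that $M(0)=0$ and $\sup_t\Ex M(t)^2\le v$. For every $\delta>0$ there is a step process $\hat M$ with $|M-\hat M|\le\delta/2$ whose total variation has mean at most $2v/\delta$.
\end{lemma}

\begin{proof}
Let $\theta_0=0$ and $\theta_{i+1}=\inf\{t>\theta_i:|M(t)-M(\theta_i)|\ge\delta/2\}$. Set $\hat M=M(\theta_i)$ on $[\theta_i,\theta_{i+1})$. Every jump of $\hat M$ has size at least $\delta/2$, so its total variation is at most $2/\delta$ times the sum of its squared jumps. By optional stopping and the orthogonality of martingale increments, this sum has mean at most $v$.
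\end{proof}

\begin{thebibliography}{99}

\bibitem[Aminian et~al.(2026)]{ANN2026}
M.~R. Aminian, R.~Niazadeh and P.~Nuti (2026). Stationary online contention resolution schemes: Theory and applications to Bayesian online resource allocation. arXiv:2603.21532.

\bibitem[Bassamboo and Randhawa(2010)]{BassambooRandhawa2010}
A.~Bassamboo and R.~S. Randhawa (2010). On the accuracy of fluid models for capacity sizing in queueing systems with impatient customers. \emph{Oper. Res.} 58, 1398--1413.

\bibitem[Bhattacharya and Ephremides(1991)]{BE1991}
P.~P. Bhattacharya and A.~Ephremides (1991). Stochastic monotonicity properties of multiserver queues with impatient customers. \emph{J. Appl. Probab.} 28, 673--682.

\bibitem[Braverman and Dai(2017)]{BravermanDai2017}
A.~Braverman and J.~G. Dai (2017). Stein's method for steady-state diffusion approximations of $M/Ph/n+M$ systems. \emph{Ann. Appl. Probab.} 27, 550--581.

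\bibitem[Choi(1994)]{Choi1994}
K.~P. Choi (1994). On the medians of gamma distributions and an equation of Ramanujan. \emph{Proc. Amer. Math. Soc.} 121, 245--251.

\bibitem[Kang and Ramanan(2010)]{KangRamanan2010}
W.~Kang and K.~Ramanan (2010). Fluid limits of many-server queues with reneging. \emph{Ann. Appl. Probab.} 20, 2204--2260.

\bibitem[Last and Penrose(2017)]{LastPenrose2017}
G.~Last and M.~Penrose (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.

\bibitem[Levi and Radovanovi\'c(2010)]{LeviRadovanovic2010}
R.~Levi and A.~Radovanovi\'c (2010). Provably near-optimal LP-based policies for revenue management in systems with reusable resources. \emph{Oper. Res.} 58, 503--507.

\bibitem[Liu and Whitt(2012a)]{LiuWhitt2012a}
Y.~Liu and W.~Whitt (2012a). A many-server fluid limit for the $G_t/GI/s_t+GI$ queueing model experiencing periods of overloading. \emph{Oper. Res. Lett.} 40, 307--312.

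\bibitem[Liu and Whitt(2012b)]{LiuWhitt2012b}
Y.~Liu and W.~Whitt (2012b). Stabilizing customer abandonment in many-server queues with time-varying arrivals. \emph{Oper. Res.} 60, 1551--1564.

\bibitem[Liu and Whitt(2014)]{LiuWhitt2014}
Y.~Liu and W.~Whitt (2014). Many-server heavy-traffic limit for queues with time-varying parameters. \emph{Ann. Appl. Probab.} 24, 378--421.

\bibitem[{\L}ochowski(2008)]{Lochowski2008}
R.~{\L}ochowski (2008). On truncated variation of Brownian motion with drift. \emph{Bull. Pol. Acad. Sci. Math.} 56, 267--281.

\bibitem[Long and Zhang(2018)]{LongZhang2018}
Z.~Long and J.~Zhang (2018). A note on many-server fluid models with time-varying arrivals. arXiv:1806.00773.

\bibitem[Lorden(1970)]{Lorden1970}
G.~Lorden (1970). On excess over the boundary. \emph{Ann. Math. Statist.} 41, 520--527.

\bibitem[Mandelbaum et~al.(1998)]{MMR1998}
A.~Mandelbaum, W.~A. Massey and M.~I. Reiman (1998). Strong approximations for Markovian service networks. \emph{Queueing Syst.} 30, 149--201.

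\bibitem[Massey and Whitt(1994)]{MasseyWhitt1994}
W.~A. Massey and W.~Whitt (1994). An analysis of the modified offered-load approximation for the nonstationary Erlang loss model. \emph{Ann. Appl. Probab.} 4, 1145--1160.

\bibitem[Sonderman(1979)]{Sonderman1979}
D.~Sonderman (1979). Comparing multi-server queues with finite waiting rooms, II: Different numbers of servers. \emph{Adv. Appl. Probab.} 11, 448--455.

\bibitem[Wang and Chakraborty(2026)]{WangChakraborty2026}
M.~Wang and P.~Chakraborty (2026). Volterra--Skorokhod reflection and fluid limits of loss queues. arXiv:2610.22607.

\bibitem[Whitt(2006)]{Whitt2006}
W.~Whitt (2006). Fluid models for multiserver queues with abandonments. \emph{Oper. Res.} 54, 37--54.

\bibitem[Zhang(2013)]{Zhang2013}
J.~Zhang (2013). Fluid models of many-server queues with abandonment. \emph{Queueing Syst.} 73, 147--193.

\bibitem[Zu\~niga(2014)]{Zuniga2014}
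A.~W. Zu\~niga (2014). Fluid limits of many-server queues with abandonments, general service and continuous patience time distributions. \emph{Stochastic Process. Appl.} 124, 1436--1468.

\end{thebibliography}

\end{document}
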